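# E(n)-Invariant Operators on Stacked Spherical Neurons: Universality and Its Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

$\mathrm E(n)$-equivariant spherical neurons represent translations linearly and need no centring. We ask which invariant operators are enough to approximate every continuous invariant of their features. For a bank of such neurons, polynomials are enough. Once the neurons are multiplied and mixed by equivariant linear layers, this fails for every $n\ge2$. We prove that the continuous solutions of any finite system of equations $h\circ A_j=h\circ B_j$, with $A_j,B_j$ affine, are exactly the restrictions of the continuous invariants of some such feature space to an affine subspace. Consequently, there are two features that a continuous invariant distinguishes, but no locally Hölder invariant does, and no continuous invariant definable in an o-minimal structure does. There is also a feature space on which no computable family of invariants is universal.

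## 1 Introduction

On $\mathrm O(n)$-equivariant features, every continuous invariant can be approximated by polynomial invariants (Yarotsky, 2018). Methods that centre their input inherit this guarantee. Melnyk et al. (2026) avoid centring by building translations into the representation carried by a spherical neuron. They note that this calls for new invariant operators, and they leave the composition of such neurons open. We ask: *when these neurons are stacked, which invariant operators are universal?*

Our results are stated in Section 3:

- We reduce the construction of continuous $\mathrm E(n)$-invariants to a compatibility condition given by linear algebra (Proposition 2).
- We show that polynomials in the weights and pairwise products are universal on a bank of neurons (Proposition 3).
- We prove that stacked neurons encode every finite system of affine functional equations (Theorem 4). This is the main result.
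- We deduce that neither Hölder, nor definable, nor computable invariant operators are universal (Corollaries 6 and 7).

Section 4 gives two small examples that can be checked by hand. Throughout, $n\ge2$.

## 2 Background

### 2.1 E(n)-Equivariant Spherical Neurons

Spherical neurons (Perwass et al., 2003) embed a point $x\in\mathbb R^n$, up to signs and ordering, as $(1,x,\frac12|x|^2)$. This vector lies in the space $\mathbb S=\{(\gamma,x,s)\}\cong\mathbb R^{n+2}$. The group $\mathrm O(n)$ acts on $x$, and a translation $t$ acts by

$$(\gamma,x,s)\mapsto\big(\gamma,\ x+\gamma t,\ s+t\cdot x+\tfrac12\gamma|t|^2\big).$$

The *weight* $\gamma$ and the Lorentz product $\langle S,S'\rangle=x\cdot x'-\gamma s'-\gamma's$ are invariant.

The neuron $B_{\rm hom}$ of Melnyk et al. (2026) applies an invertible matrix to this embedding, so its output space is $\mathbb S$ in a learned basis. Their pairwise invariant is an affine function of the Lorentz product.

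### 2.2 Feature Spaces and Universality

A *feature space* is a finite-dimensional real representation $\rho$ of $\mathrm E(n)$ on a space $V$, with entries polynomial in $(R,t)$. Translations act as $\tau_t=\exp D_t$, where the $D_t$ are commuting nilpotent operators, linear in $t$.

Every feature space is obtained from spherical neurons by tensor products and one equivariant linear layer. To see this, take $v\in V$. Averaging over $\mathrm O(n)$ gives a polynomial map $f$ on $n\times n$ matrices with $f(I)=v$ and $f(RA)=\rho(R)f(A)$. The map

$$(x_0,\dots,x_n)\mapsto\tau_{x_0}f(x_1-x_0,\dots,x_n-x_0)$$

is polynomial and equivariant, and it attains $v$. For large $m$ it is a linear function of $\bigotimes_i(1,x_i)^{\otimes m}$. On $\bigotimes_i\mathrm{Sym}^m\mathbb R^{n+1}$ this linear function is unique, hence equivariant. Now let $v$ run over a basis.

An *invariant* is a function $f:V\to\mathbb R$ that is constant on orbits. A family of continuous invariants is *universal* if it approximates every continuous invariant uniformly on compact sets.

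### 2.3 Known Results on Invariant Operators

For compact groups, polynomial invariants are universal, and negative results concern particular architectures (e.g., Finzi et al., 2021). De Haan et al. (2024) raise the question of universality for projective and conformal features, and study multilinear maps as a simpler case. Gaps between polynomial and smooth invariants are known for other non-compact actions (Nery, 2025).

The polynomial invariants of a translation group need not be finitely generated (Nagata, 1959), even for $\mathbb R^2$ (arXiv:2612.09366). That failure does not affect approximation, because finitely many polynomial invariants always separate as well as all of them (Derksen & Kemper, 2002, Theorem 2.3.15). We know of no earlier result in which continuous $\mathrm E(n)$-invariants separate more than polynomial ones.

## 3 Theoretical Results

The proofs are in Appendix A, in the order of the statements.

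### 3.1 Translation to Infinity

Fix a unit vector $\theta$ and split $V$ into Jordan chains of $D_\theta$. A chain of length $d+1$ is a copy of the univariate polynomials of degree at most $d$, on which $D_\theta$ acts by differentiation.

Let $U_\theta$ consist of the vectors of degree at most $d/2$ in every chain, and $U^-_\theta$ of those of degree less than $d/2$. Only chains with even $d$ contribute to $U_\theta/U_\theta^-$. Let $\sigma$ act on their contributions by $(-1)^{d/2}$.

Let $\Lambda_\theta$ be the set of limits of pairs $(v_i,\tau_{L_i\theta}v_i)$ with $L_i\to\infty$.

**Lemma 1.** *We have $\Lambda_\theta=\{(v,v')\in U_\theta\times U_\theta:\ v'\equiv\sigma v \bmod U^-_\theta\}$.*

*Moreover, let $F$ be a linear functional with $FD_\theta^{d+1}=0$. Then $FD_\theta^j$ vanishes on $U_\theta$ for $j>d/2$. If $d=2j$, then $FD_\theta^jv'=(-1)^jFD_\theta^jv$ for all $(v,v')\in\Lambda_\theta$.*

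Over $\mathbb C$, such limits appear in the study of the additive group by Dufresne & Kraft (2015). They are the only obstruction to extending an invariant.

**Proposition 2.** *Let $Z\subseteq V$ be a closed invariant set containing every $U_\theta$. A continuous invariant $\Phi$ on $Z$ extends to a continuous invariant on $V$ if and only if $\Phi(v)=\Phi(v')$ for all $\theta$ and all $(v,v')\in\Lambda_\theta$.*

### 3.2 Banks of Spherical Neurons

**Proposition 3.** *On $\mathbb S^m$, the polynomials in the weights $\gamma_i$ and the products $\langle S_i,S_j\rangle$ are universal.*

### 3.3 Encoding Functional Equations

**Theorem 4.** *Let $A_j,B_j:\mathbb R^p\to\mathbb R^d$, $1\le j\le m$, be affine maps. There are a feature space $V$ and an affine injection $\iota:\mathbb R^d\to V$ such that*

$$\{f\circ\iota:\ f\text{ a continuous invariant on }V\}=\{h\in C(\mathbb R^d):\ h\circ A_j=h\circ B_j\text{ for all }j\}.$$

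By Lemma 1, a continuous invariant does not change when a point of $U_\theta$ slides along $U^-_\theta$. The slide may end in $U_{\theta'}$ for another direction, where a new slide becomes possible. We arrange that such transfers matter only at prescribed angles, and that each applies prescribed linear maps.

**Linear data.** Take a simple graph with $r$ vertices. Assign a finite-dimensional space $Q_c$ to each vertex $c$. Assign to each edge $e=\{a,b\}$ a finite-dimensional space $L_e$, with linear maps to $Q_a$ and $Q_b$. Put

$$G=\bigoplus_cQ_c\oplus\bigoplus_eL_e,\qquad G_c=Q_c\oplus\bigoplus_{e\ni c}L_e .$$

Let $\pi_c:G_c\to Q_c$ be the identity on $Q_c$ and the given map on each $L_e$. Let $K_c=\ker\pi_c$.

**A module of rational functions.** Choose unit vectors $\theta_c\in\mathbb R^n$ such that the numbers $|\theta_a\cdot\theta_b|$, taken over unordered pairs $a\ne b$, are distinct and less than $1$. Put $z_c=\theta_c\cdot x$ and $\Delta=\prod_cz_c^5$.

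Let $M=\bigoplus_{j\ge-5}M_j$ be the graded $\mathbb R[x]$-module of $G$-valued rational functions generated by all $Q_cz_c^{-4}$ and $K_cz_c^{-5}$. Comparing poles shows that

$$M_{-4}=\bigoplus_c\big(Q_cz_c^{-4}\oplus\mathbb R[x]_1K_cz_c^{-5}\big).\tag{1}$$

Let $\beta_c:M_{-4}\to Q_c$ extract the coefficient in the summand $Q_cz_c^{-4}$.

**Completing to E(n)-equivariance.** Let $P_N$ be the space of polynomial functions of degree at most $N$ on $\mathrm O(n)$, and let $\delta_k\in P_N^*$ be evaluation at $k$. For a finitely supported $\mu:\mathrm O(n)\to M_j$, set

$$\Psi\mu=\sum_k\delta_k\otimes\big(\Delta\,\mu(k)\big)(k^\top x)\ \in\ P_N^*\otimes G\otimes\mathbb R[x]_{5r+j}.$$

Let $V_j$ be the space of all such $\Psi\mu$, and define

$$V=V_{-5}\oplus\dots\oplus V_4.\tag{2}$$

A matrix $R\in\mathrm O(n)$ acts by $\delta_k\mapsto\delta_{Rk}$ and by the substitution $x\mapsto R^\top x$. The operator $D_t$ is multiplication by $t\cdot x$, except on $V_4$, where it is zero. Since $RD_tR^{-1}=D_{Rt}$, this is a feature space.

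For $N\ge5r$, the formula $\ell_c(\Psi\mu)=\sum_k\beta_c(\mu(k))$ defines a linear map $\ell_c:V_{-4}\to Q_c$ (see Appendix A.3). It is $\mathrm O(n)$-invariant and vanishes on every $D_tV_{-5}$. The next lemma lists all transfers.

**Lemma 5.** *Let $N\ge5r+C_0$, where $C_0$ is an absolute constant. Suppose that $D_\eta^4y=D_{\eta'}^4y'$, where $\eta,\eta'$ are non-parallel unit vectors and $y,y'\in V_{-4}$. Then either all $\ell_cy$ and $\ell_cy'$ vanish, or there are an edge $e=\{a,b\}$ and $u,u'\in L_e$ with*

$$\ell_ay=\pi_au,\quad \ell_by'=\pi_bu,\qquad \ell_by=\pi_bu',\quad\ell_ay'=\pi_au',$$

*and $\ell_cy=\ell_cy'=0$ for $c\ne a,b$.*

### 3.4 Invariant Operators

**Corollary 6.** *There are a feature space $V$, features $v,v'\in V$ and a continuous invariant $f$ with $f(v)=0$ and $f(v')=1$, such that $g(v)=g(v')$ for every invariant $g$ that is*

- *locally Hölder continuous, or*
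- *continuous and definable in an o-minimal expansion of the real field.*

Any such $g$ therefore has error at least $\frac12$ on the two-point set $\{v,v'\}$.

The first class contains all invariant networks with locally Lipschitz layers. The second contains every continuous invariant given by a finite formula in arithmetic operations, roots, exponentials, logarithms, case distinctions and optimisation over the group (Wilkie, 1996).

**Corollary 7.** *There is a feature space $V$, with a fixed basis, that has the following properties.*

1. *No algorithm decides whether two given integer features are distinguished by a continuous invariant.*
2. *There is no universal sequence $f_1,f_2,\dots$ of continuous invariants whose values $f_i(v)$ can be computed to arbitrary precision from $i$ and an integer feature $v$.*

### 3.5 Structural Implications

These obstructions disappear when the features include a channel in $\mathbb S$ with weight fixed to $1$. Translating by that channel's $-x$ is polynomial and reduces the problem to $\mathrm O(n)$. This operation is centring. A channel whose weight cancels, such as a difference of two embedded points, supplies no centre.

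Our statements concern operators that are exactly invariant on a whole feature space. They do not rule out universal networks on point clouds, where a centroid is available.

## 4 Demonstration

The spaces (2) are large, but weaker failures occur in small and familiar features.

**One tensor product defeats polynomials.** Let $V=\mathrm{Sym}^2\mathbb S$, the space of signed sums $\sum\pm S_i\otimes S_i$. We view these as Lorentz-self-adjoint operators $A$. A quadratic form $F(\gamma,x,s)$ defines a linear functional $[F]$ on $V$. For the fixed null vector $e=(0,0,1)$ we have $Ae=-([\gamma^2],[\gamma x],[\gamma s])$.

Apply Lemma 1 to $[s^2]$ with $d=4$, and to $[s\,(w\cdot x)]$ for $w\perp\theta$ with $d=2$. It shows that $[\gamma^2]$ and $[\gamma x]$ vanish on $U_\theta$. Hence

$$U_\theta\subseteq Z=\{A:\ Ae=\lambda e\text{ for some }\lambda\}.$$

The lemma also shows that $\Lambda_\theta$ preserves $[s^2]D_\theta^2=2[(\theta\cdot x)^2+\gamma s]$. It preserves $[(\theta\cdot x)^2-2\gamma s]$ as well, since this functional is unchanged by translation along $\theta$. It therefore preserves $\lambda=-[\gamma s]$. By Proposition 2, $\lambda$ extends to a continuous invariant.

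Let $A$ be the orthogonal projector onto a plane of $x$-coordinates, and $A'$ the one onto the $(\gamma,s)$-plane. Then $\lambda(A)=0$ and $\lambda(A')=1$.

Now let $f$ be a polynomial invariant. We use the transfer argument of Grosshans (1997). The complexification of $\mathrm E(n)$ is the stabiliser of $e$ in $\mathrm O(n+2,\mathbb C)$. So $\tilde f(B,ge)=f(g^{-1}Bg)$ is a regular invariant function of $B$ and a non-zero null vector. It extends across the vertex of the null cone, which is normal and has dimension at least $2$.

The boosts that rescale $e$ commute with $A$ and $A'$. Hence $f(A)=\tilde f(A,0)$ and $f(A')=\tilde f(A',0)$. The two projectors are conjugate in $\mathrm O(n+2,\mathbb C)$, so $f(A)=f(A')$.

**A torque defeats differentiable operators.** Let $W$ be spanned by the linear vector fields and the gradients of polynomials of degree at most $4$. Let $V=W^*$, which has dimension $15$ for $n=2$. Forces $p_i$ at points $x_i$ give the pooled feature $F\mapsto\sum_iF(x_i)\cdot p_i$.

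Every affine gradient field equals $\partial_\theta^2F$ for some $F\in W$. By Lemma 1 with $d=3$, each $U_\theta$ therefore lies in the subspace $Z$ of features that annihilate these fields. On $Z$ the total force is zero, so the squared torque is invariant.

For antisymmetric $A$, choose a symmetric $B$ with $B\theta=A\theta$. The field $(A-B)x$ is unchanged by translation along $\theta$, and it agrees with $Ax$ as a functional on $Z$. Hence $\Lambda_\theta$ preserves the torque. By Proposition 2, the squared torque extends to a continuous invariant.

Let $\varepsilon$ be the feature of equal tangential forces at the vertices of a regular pentagon. Its torque is non-zero. It annihilates all gradients in $W$, because their potentials restrict to trigonometric polynomials of degree at most $4$ on the circumcircle. All derivatives of fields in $W$ are gradients, so translations fix $\varepsilon$.

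If $f$ is a differentiable invariant, its differential at any multiple of $\varepsilon$ is thus a translation-invariant element of $W$. Such an element is a constant field, which $\varepsilon$ annihilates. Hence $f(\varepsilon)=f(0)$.

## 5 Conclusion

Polynomial invariants are universal on a bank of $\mathrm E(n)$-equivariant spherical neurons, but this property does not survive stacking. The continuous invariants of stacked features encode arbitrary affine functional equations. A universal and exactly invariant design without centring must therefore restrict its feature spaces.

## A Complete Derivations

### A.1 Translation to Infinity

**Proof of Lemma 1.** Let $p$ run through a sequence of polynomials of degree at most $d$ whose derivatives at $0$ and at $L\to\infty$ stay bounded. Put $j=\lfloor d/2\rfloor$ and $q(s)=L^{-j}p(Ls)$.

The derivatives of $q$ of order at most $j$ at $0$ and $1$ are bounded. These $2j+2>d$ values determine $q$, so $q$ is bounded. Hence the derivatives of $p$ of order $i>j$, at $0$ and at $L$, are $O(L^{j-i})$.

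The derivatives of $q$ of order less than $j$ at $0$ and $1$ tend to zero. If $d=2j$, every limit of $q$ is therefore a multiple of $s^j(1-s)^j$. This gives

$$p^{(j)}(L)-(-1)^jp^{(j)}(0)\to0.$$

Applied to each chain, this proves the inclusion $\subseteq$.

Conversely, prescribe the derivatives of order at most $j$ at both ends. If $d=2j$, omit the one of order $j$ at $L$. Hermite interpolation gives a unique $p$ for each $L$, and the associated $q$ is bounded. The same estimates show that the remaining derivatives have the required limits. This proves $\supseteq$.

The claims about $F$ follow by taking $p(s)=F(\tau_{s\theta}v_i)$. ∎

**Proof of Proposition 2.** Necessity follows from continuity.

For sufficiency, write $v\sim v'$ if the two points share an orbit, or if both lie in $Z$ and $\Phi(v)=\Phi(v')$. This is an equivalence relation, and $Z$ is a union of classes.

The relation is closed. Indeed, let $v_i\to v$ and $g_iv_i\to v'$. If the $g_i$ have a bounded subsequence, then $v$ and $v'$ share an orbit. Otherwise write $g_i=k_i\tau_{L_i\theta}k_i'$ with $L_i\to\infty$, and pass to limits $k,k'\in\mathrm O(n)$. Then $(k'v,k^{-1}v')\in\Lambda_\theta$, so $v\sim v'$.

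We finish with the standard exhaustion argument (cf. Franklin & Smith Thomas, 1977). Let $C_i$ be the closed ball of radius $i\ge1$, and let $C_0=\emptyset$. Each $C_i/{\sim}$ is compact Hausdorff.

Suppose that $\Phi$ has been extended continuously to $Z\cup C_i$, respecting $\sim$. Its restriction to $(Z\cup C_i)\cap C_{i+1}$ descends to a continuous function on a closed subset of $C_{i+1}/{\sim}$. Tietze's theorem extends it to $C_{i+1}$. The resulting function on $Z\cup C_{i+1}$ is continuous and respects $\sim$. The union of these extensions is the required invariant. ∎

### A.2 Banks of Spherical Neurons

**Proof of Proposition 3.** Take two banks with the same weights and products.

Suppose that some $\gamma_i\neq0$. Translate each bank so that $x_i=0$. Then $\langle S_i,S_i\rangle$ determines $s_i$, and $\langle S_i,S_j\rangle$ determines $s_j$. The remaining products determine the Gram matrix of the $x_j$. So the banks share an orbit.

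Suppose instead that all weights vanish. The Gram matrices agree, so after an orthogonal map the banks differ only in the $s_j$. Both then lie in $U_\theta$ and agree modulo $U_\theta^-$. By Lemma 1, they are $\Lambda_\theta$-related to a common point.

In both cases every continuous invariant agrees on the two banks. On a compact set, it is therefore a continuous function of the weights and products. The Weierstrass theorem completes the proof. ∎

### A.3 Encoding Functional Equations

For a finitely supported function $\mu$ on $\mathrm O(n)$, write $\mu[p]=\sum_kp(k)\mu(k)$. In degrees $j\le0$ we have

$$\Psi\mu=0\ \Longrightarrow\ \mu[p]=0\quad\text{for all }p\in P_{N-5r}.\tag{3}$$

To see this, expand $(\Delta\mu(k))(k^\top x)=\sum_\kappa c_\kappa(k)x^\kappa$. The hypothesis says that each $c_\kappa$ annihilates $P_N$. Now $\Delta\mu(k)=\sum_\kappa c_\kappa(k)(kx)^\kappa$, and $|\kappa|\le5r$. Taking $p=1$ in (3) shows that $\ell_c$ is well defined.

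Also, $D_t\Psi\mu$ is the image under $\Psi$ of $k\mapsto(k^\top t\cdot x)\mu(k)$.

**Proof of Lemma 5.** Write $\nu\doteq\nu'$ if $\nu[p]=\nu'[p]$ for all $p\in P_{N-5r-C}$. Here $C$ is an absolute constant that increases finitely often. Its final value is $C_0$.

This relation survives fixed linear maps, and multiplication by matrix-valued polynomials in $k$ of bounded degree. We say that an ideal *kills* $\nu$ if $g\nu\doteq0$ for each of its listed generators $g$. Every ideal membership below has a certificate of absolutely bounded degree. Only its coefficients depend on the data.

*Step 1: partial fractions.* Write $y=\Psi\mu$ and $y'=\Psi\mu'$. Split $\mu=\sum_c\mu_c$ and $\mu'=\sum_c\mu_c'$ according to (1). Put

$$\nu_c(k)=(k^\top\eta\cdot x)^4\mu_c(k)-(k^\top\eta'\cdot x)^4\mu_c'(k)\ \in\ G_c\otimes\mathbb R[x]_5\,z_c^{-5}.$$

By (3), $\sum_c\nu_c\doteq0$. In the identity $\sum_c\nu_c[p]=0$, only the $c$-th term can have a pole along $z_c=0$. Each term is therefore constant in $x$. With $w_c(k)=\nu_c(k)|_{x=\theta_c}\in G_c$, we obtain

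$$\nu_c\doteq w_c,\qquad\sum_cw_c\doteq0.\tag{4}$$

*Step 2: comparing coefficients.* Complete $\eta_1=\eta$ and $\eta_2=\eta'$ to a basis, and put $X_i=\eta_i\cdot x$. For fixed $c$, write $k\theta_c=\sum_i\alpha_i\eta_i$. The $\alpha_i$ are linear in $k$. In the ring of polynomial functions on $\mathrm O(n)$, define

$$J_c=(\alpha_i:i\ne1),\qquad J_c'=(\alpha_i:i\ne2).$$

Multiply $\nu_c\doteq w_c$ by $z_c^5$ and substitute $x\mapsto k^\top x$. The left side becomes a combination of multiples of $X_1^4$ and $X_2^4$. The right side becomes $(\sum_i\alpha_iX_i)^5w_c$. So $w_c$ is killed by each quintic monomial in $\alpha$ that is divisible by neither $\alpha_1^4$ nor $\alpha_2^4$. In particular,

$$J_c^3J_c'^3\ \text{ kills }\ w_c.\tag{5}$$

If we instead apply $\pi_c$ and multiply by $z_c^4$, the same substitution gives

$$\Big(\sum_i\alpha_iX_i\Big)^4\pi_cw_c\doteq X_1^4\,\beta_c\mu-X_2^4\,\beta_c\mu'.\tag{6}$$

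*Step 3: splitting.* Modulo $J_c$ we have $k\theta_c\equiv\alpha_1\eta$ and $\alpha_1^2\equiv1$. Modulo $J'_c$ we have $k\theta_c\equiv\alpha_2\eta'$ and $\alpha_2^2\equiv1$. Since $k$ preserves inner products, it follows for $a\ne b$ that

$$1\in J_c+J_c',\qquad 1-(\theta_a\cdot\theta_b)^2\in(J_a+J_b)\cap(J_a'+J_b'),\tag{7}$$

$$(\theta_a\cdot\theta_b)^2-(\eta\cdot\eta')^2\in J_a+J_b'.\tag{8}$$

Write $1=\chi+\chi'$ with $\chi\in J_c'^3$ and $\chi'\in J_c^3$. Put $s_c=\chi w_c$ and $s_c'=-\chi'w_c$, so that $w_c=s_c-s_c'$. By (5), $J_c^3$ kills $s_c$ and $J_c'^3$ kills $s_c'$.

The mixed coefficients of (6) show that $\alpha_1^3J_c$ kills $\pi_cs_c$. Since $\alpha_1$ is invertible modulo $J_c^3$, the ideal $J_c$ itself kills $\pi_cs_c$. Likewise $J_c'$ kills $\pi_cs_c'$. The pure coefficients of (6) now give

$$\beta_c\mu\doteq\alpha_1^4\pi_cw_c\doteq\pi_cs_c,\qquad\beta_c\mu'\doteq-\alpha_2^4\pi_cw_c\doteq\pi_cs_c'.\tag{9}$$

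*Step 4: matching along edges.* The summand $Q_c$ occurs only in $G_c$. By (4), the $Q_c$-component of $w_c$ is $\doteq0$, and hence so are those of $s_c$ and $s_c'$.

For an edge $e=\{a,b\}$, the $L_e$-component of (4) reads

$$s_{a,e}-s'_{b,e}\doteq s'_{a,e}-s_{b,e}.$$

The left side is killed by $J_a^3J_b'^3$ and the right side by $J_a'^3J_b^3$. These two ideals are comaximal by (7). Hence

$$s_{a,e}\doteq s'_{b,e},\qquad s_{b,e}\doteq s'_{a,e}.$$

The first pair is killed by $J_a^3+J_b'^3$, and the second by $J_b^3+J_a'^3$. By (8), all four terms are $\doteq0$ unless $|\theta_a\cdot\theta_b|=|\eta\cdot\eta'|$. At most one edge satisfies this equality.

Evaluate (9) at $p=1$. If no such edge exists, we obtain the first alternative. Otherwise we obtain the second, with $u=s_{a,e}[1]$ and $u'=s_{b,e}[1]$. ∎

**Proof of Theorem 4.** We first reduce to linear maps. Homogenise with an extra coordinate $\lambda$ that all the maps preserve. A solution of the linear system restricts to a solution of the affine system at $\lambda=1$. Conversely, a solution $h$ of the affine system extends as $\chi(\lambda)h(q/\lambda)$, where $\chi$ is continuous, $\chi(1)=1$, and $\chi$ is supported in $[\frac12,2]$.

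Take a vertex $0$ with $Q_0=\mathbb R^d$. For each $j$, add a triangle on $0,j',j''$. Its two new vertices and its three edges all carry $\mathbb R^p$. The maps into $Q_0$ are $A_j$ on $\{0,j'\}$ and $B_j$ on $\{0,j''\}$. All other maps are identities. Solutions $h=h_0$ then correspond exactly to families of continuous functions $h_c:Q_c\to\mathbb R$ with

$$h_a(\pi_au)=h_b(\pi_bu)\qquad\text{for all }e=\{a,b\}\text{ and }u\in L_e.\tag{10}$$

Form $V$ as in (2), with $N$ as in Lemma 5.

*The Jordan chains.* The map $D_\theta:V_j\to V_{j+1}$ is injective for $j<4$. So there is a homogeneous Jordan basis in which every chain starts in some degree $i\ge-5$ and ends in degree $4$. The member of degree $j$ lies in $U_\theta$ if and only if $j\ge(i+4)/2$. It lies in $U_\theta^-$ if and only if this inequality is strict. Therefore

$$U_\theta\subseteq\bigoplus_{j\ge0}V_j,\qquad U_\theta\cap V_0=D_\theta^4V_{-4},\qquad U_\theta^-\cap V_0=D_\theta^5V_{-5}.\tag{11}$$

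In degree $0$ we have $\sigma=(-1)^4=1$.

*Invariants give solutions.* Define the injection $\iota:G\to V_0$ by $\iota(u)=\delta_I\otimes\Delta u$. Then $\iota G_c\subseteq D_{\theta_c}^4V_{-4}$ and $\iota K_c\subseteq D_{\theta_c}^5V_{-5}$.

By (11) and Lemma 1, a continuous invariant $f$ satisfies $f(\iota u)=f(\iota\pi_cu)$ for $u\in G_c$. So the functions $h_c=f\circ\iota|_{Q_c}$ satisfy (10).

*Solutions give invariants.* Let $(h_c)$ satisfy (10). The values $h_c(0)$ coincide, so we may assume that they are zero. Let $Z$ consist of those $v$ whose components of negative degree vanish and for which

$$v_0=D_\theta^4y\quad\text{for some unit vector }\theta\text{ and some }y\in V_{-4}.$$

On $Z$ define

$$\Phi(v)=\sum_ch_c(\ell_cy).$$

For given $\pm\theta$, the vector $y$ is unique. For two non-parallel choices of $\theta$, Lemma 5 and (10) show that the values agree.

Fix $\theta$, and let $Z_\theta\subseteq Z$ be the linear subspace of points admitting this $\theta$. The map $\mathrm O(n)\times Z_\theta\to V$ is proper and has image $Z$. Hence $Z$ is closed and $\Phi$ is continuous.

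Both $Z$ and $\Phi$ are $\mathrm O(n)$-invariant. They are also translation-invariant, because on $Z$ translations change only the components of positive degree.

By (11), $Z$ contains every $U_\theta$. Along $\Lambda_\theta$, the vector $y$ changes by an element of $D_\theta V_{-5}$, which every $\ell_c$ annihilates. Proposition 2 therefore extends $\Phi$ to a continuous invariant on $V$.

Finally, for $q\in Q_0$, take $\theta=\theta_0$ and $y=\delta_I\otimes\Delta qz_0^{-4}$. This gives $\Phi(\iota q)=h_0(q)$. ∎

### A.4 Invariant Operators

**Proof of Corollary 6.** Apply Theorem 4 to the following system on $\mathbb R^5$:

$$\begin{aligned}
h(m,u,y,s,z)&=h(m+1,2u,y,s+y,z),\\
h(0,u,y,0,z)&=h(0,u,0,0,z),\\
h(m,1,y,1,z)&=h(0,0,0,0,z+y),\\
h(m,3,0,0,z)&=h(0,0,0,0,z).
\end{aligned}$$

Let $v=\iota(0)$ and $v'=\iota(0,0,0,0,1)$.

For a solution $h$, put $a(u,z)=h(0,u,0,0,z)$. Use the second equation with $y=1/m$ or $y=0$, and then the first equation $m$ times. The last two equations give, for all integers $m\ge1$,

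$$a(2^{-m},z)=a(0,z+1/m),\qquad a(3\cdot2^{-m},z)=a(0,z).\tag{12}$$

*Hölder solutions.* If $h$ is locally Hölder, then for some $C,\epsilon>0$,

$$|a(0,1)-a(0,0)|\le\sum_{i=0}^{m-1}\big|a(2^{-m},i/m)-a(0,i/m)\big|\le Cm2^{-\epsilon m}\to0.$$

*Definable solutions.* Let $h$ be continuous and definable. For each $z$, the set $\{u>0:a(u,z)=a(0,z)\}$ accumulates at $0$. By o-minimality it contains an interval $(0,\delta)$. Then (12) gives $a(0,z+1/m)=a(0,z)$ for all large $m$.

So $a(0,\cdot)$ is strictly monotone on no interval. A definable function of one variable is constant or strictly monotone on each piece of a finite partition (van den Dries, 1998, Chapter 3). By continuity, $a(0,\cdot)$ is constant.

*A separating solution.* The map

$$q(m,u,y,s)=(m\bmod1,\ 2^{-m}u,\ y,\ s-my)\in(\mathbb R/\mathbb Z)\times\mathbb R^3$$

is unchanged by the substitution in the first equation. Choose a continuous $\varphi:\mathbb R\to\mathbb R$ with

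$$\varphi(0)=0,\qquad\varphi(3\cdot2^{-m})=0\ \ (m\in\mathbb Z),\qquad\varphi(2^{-m})=1/m\ \ (m\in\mathbb Z\setminus\{0\}).$$

Denote the middle two coordinates of the target by $w$ and $y$. Set $H=\varphi(w)$ on the closed set $\{(0,w,y,0)\}$. Set $H=y$ on the closure of the set of all points $q(m,1,y,1)$ and $q(m,3,0,0)$.

Taking the closure adds only points with $w=y=0$. The two sets therefore meet only where $(w,y)$ is $(0,0)$, $(2^{-m},1/m)$ or $(3\cdot2^{-m},0)$, with $m$ an integer. The prescriptions agree there.

Extend $H$ by Tietze's theorem. Then $h=z+H\circ q$ solves the system, and $h(0,0,0,0,z)=z$. Theorem 4 supplies $f$. ∎

**Proof of Corollary 7.** Mihailova (1958) constructed a finitely generated subgroup with undecidable membership problem in a product of two free groups of rank two. This product embeds in $\mathrm{SL}_4(\mathbb Z)$. We obtain a subgroup $\Gamma=\langle A_1,\dots,A_m\rangle\le\mathrm{SL}_4(\mathbb Z)$ with undecidable membership problem.

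Apply Theorem 4 to the equations $h(A_jX)=h(X)$ on real $4\times4$ matrices. Here $\iota$ is linear. Choose a basis of $V$ that extends the image of the standard basis.

Let $A\in\mathrm{SL}_4(\mathbb Z)$. If $A\in\Gamma$, every solution satisfies $h(A)=h(I)$.

Now choose a continuous $\chi\ge0$ with $\chi(I)=1$, whose support is a compact set of invertible matrices containing no other integer matrix. Put

$$h(X)=\sum_{B\in\Gamma}\chi(BX).$$

This sum is locally finite. Indeed, a non-zero term bounds $|\det X|$ from below, and hence bounds $B$ when $X$ is bounded. So $h$ is a continuous solution, with $h(I)=1$ and $h(A)=0$ for $A\notin\Gamma$.

Thus a continuous invariant distinguishes $\iota(I)$ from $\iota(A)$ exactly when $A\notin\Gamma$. This proves part 1.

Suppose that a sequence as in part 2 exists. Then $A\notin\Gamma$ exactly when $f_i(\iota A)\ne f_i(\iota I)$ for some $i$. Searching over $i$ and the precision would enumerate the complement of $\Gamma$. Since $\Gamma$ is itself enumerable, membership would be decidable, a contradiction. ∎
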